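# A SHORT PROOF OF THE RATES OF AN EMPIRICAL BAYES TEST FOR DEPENDENT DATA: DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang (1995) bounded the regret risk of a monotone empirical Bayes test in a discrete exponential family for $m$-dependent, $\varphi$-mixing and $\alpha$-mixing data, using a different exponential inequality in each case. We derive all three theorems from one elementary lemma, which is proved in full. No concentration, covariance or coupling theorem is quoted. The argument also weakens the moment condition and sharpens both mixing bounds. In particular, under $\varphi$-mixing the regret risk is $O(\exp(-cn))$, however slowly the mixing coefficients tend to zero.

AMS Subject Classification: 62C12

Keywords and phrases: empirical Bayes, regret risk, $m$-dependence, $\varphi$-mixing, $\alpha$-mixing, two-action problem.

## 1. Introduction

Suppose that a parameter $\Theta$ has an unknown prior $G$ on $(0,Q)$, $Q\le\infty$, and that given $\Theta=\theta$ the observation $X$ has probability function

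$$f(x|\theta)=a(x)\beta(\theta)\theta^x,\qquad x=0,1,2,\ldots,$$

with every $a(x)>0$. For a given $\theta_0>0$, one must choose between $H_0:\theta>\theta_0$ and $H_1:\theta\le\theta_0$. A wrong choice costs $|\theta-\theta_0|$ and a correct one costs nothing. We assume $E\Theta<\infty$ throughout.

Put $h(x)=\int\beta(\theta)\theta^x\,dG(\theta)$. Then $X$ has marginal probability function $f_G(x)=a(x)h(x)$, and the posterior mean of $\Theta$ is $\tau_G(x)=h(x+1)/h(x)$. A test that accepts $H_0$ with probability $d(X)$ has Bayes risk

$$r(G,d)=E[(\theta_0-\tau_G(X))d(X)]+C,\qquad C=E(\Theta-\theta_0)^+. \tag{1.1}$$

The least value $r(G)$ of this risk is attained by the indicator $d_G(x)=I\{\tau_G(x)>\theta_0\}$.

In the empirical Bayes approach of Robbins (1956), there are pairs $(X_i,\Theta_i)$, $i\ge1$, each distributed as $(X,\Theta)$. One estimates $d_G$ from $X_1,\ldots,X_n$ and applies the estimate to $X_{n+1}$. For independent pairs, Johns and Van Ryzin (1971) obtained rates of convergence, and Liang (1988) obtained an exponential rate.

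Liang (1995) treated three kinds of dependence by three separate arguments. These rest on the inequality of Hoeffding (1963) for $m$-dependence, on that of Collomb (1984) for $\varphi$-mixing, and on that of Bosq (1993) for $\alpha$-mixing. We know of no later proof of his theorems.

Here one argument replaces all three, together with the inequalities they quote. The test incurs no regret when finitely many sample frequencies are within a fixed distance of their means. Since that distance does not shrink with $n$, we can afford to center each indicator at its conditional mean given the data up to $p$ steps earlier. The centered sum is handled by the inequality of arithmetic and geometric means, whatever the dependence. The centering error is bounded directly from the definition of mixing.

The ingredients have the following sources.

- The reduction to finitely many signs and the use of Hölder's inequality are from Liang (1995).
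- Centering at a lagged conditional mean goes back to mixingale theory (McLeish (1975)). It is used for tail bounds by Jiang (2009), Agarwal and Duchi (2013), and Abélès, Clerico and Neu (2024). The last paper essentially contains the $\varphi$-mixing half of our lemma.
- Combining residue classes by convexity is in Hoeffding (1963, Section 5). Products of mean one are a standard device; see Waudby-Smith and Ramdas (2024).
- Exponential convergence of bounded $\varphi$-mixing averages is known from Schonmann (1989) and Bryc and Smolenski (1993). Rio (2000, Chapter 6) obtains $\alpha$-mixing bounds with a remainder like ours by coupling.

We therefore do not claim the lemma as a new inequality. The contribution is a single short, self-contained proof of the three theorems, in a stronger form.

We close the section with the dependence conditions. Let $k,p\ge1$, let $F$ be any event determined by the pairs with index at most $k$, and let $F'$ be any event determined by those with index at least $k+p$. The process $\{(X_i,\Theta_i)\}$ is

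(a) *$\varphi$-mixing* if always $|P(F\cap F')-P(F)P(F')|\le\varphi(p)P(F)$, where $\varphi(p)\downarrow0$;

(b) *$\alpha$-mixing* if always $|P(F\cap F')-P(F)P(F')|\le\alpha(p)$, where $\alpha(p)\downarrow0$;

(c) *$m$-dependent* if (a) holds with $\varphi(p)=0$ for $p>m$.

## 2. Construction of Empirical Bayes Test

By the Cauchy–Schwarz inequality, $h(x+1)^2\le h(x)h(x+2)$, so $\tau_G$ is nondecreasing. Put

$$a^*=\inf\{x:\tau_G(x)>\theta_0\},\qquad b^*=\sup\{x:\tau_G(x)<\theta_0\},$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=-1$. The function

$$H(x)=\frac{f_G(x+1)}{a(x+1)}-\theta_0\frac{f_G(x)}{a(x)}=h(x)[\tau_G(x)-\theta_0]$$

is negative for $x\le b^*$, positive for $x\ge a^*$, and zero in between. Thus $d_G(x)=I\{x\ge a^*\}$.

Let $H_n$ be obtained from the first expression for $H$ on replacing $f_G$ by the sample frequencies $f_n(x)=n^{-1}\sum_{j=1}^nI\{X_j=x\}$. Liang's test is

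$$d_n^*(x)=I\{x\ge a_n\},\qquad a_n=\inf\{x:H_n(x)>0\}.$$

As in Liang (1995, equation (2.3)), its risk is defined through the marginal posterior mean:

$$r(G,d_n^*)=E[(\theta_0-\tau_G(X_{n+1}))d_n^*(X_{n+1})]+C.$$

Write $T_n=|\tau_G(X_{n+1})-\theta_0|$, whose distribution does not depend on $n$. Subtracting (1.1) with $d=d_G$ gives the regret risk

$$R_n=r(G,d_n^*)-r(G)=E\big[T_n\,I\{d_n^*(X_{n+1})\ne d_G(X_{n+1})\}\big]. \tag{2.1}$$

## 3. Asymptotic Optimality

The theorems below require the pairs $(X_i,\Theta_i)$ to have a common distribution, but need no further stationarity.

**Theorem 3.1** Suppose that

(a) the process is $m$-dependent;

(b) $E\Theta<\infty$; and

(c) $b^*<\infty$.

Then $R_n=O(\exp(-c_1n))$ for some $c_1>0$.

**Theorem 3.2** Suppose that

(a) the process is $\varphi$-mixing;

(b) $E[\tau_G(X)^t]<\infty$ for some $t>1$; and

(c) $b^*<\infty$.

Then $R_n=O(\exp(-c_2n))$ for some $c_2>0$.

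**Theorem 3.3** Suppose that

(a) the process is $\alpha$-mixing;

(b) $E[\tau_G(X)^t]<\infty$ for some $t>1$; and

(c) $b^*<\infty$.

Define $s$ by $1/s+1/t=1$. Then:

(1) There are positive constants $k_1,k_2,k_3$ such that, for all integers $n,p\ge1$,
$$R_n\le k_3[\exp(-k_1n/p)+k_2\alpha(p)]^{1/s}.$$

(2) If $\alpha(i)=O(\rho^i)$ with $0<\rho<1$, then $R_n=O(\exp(-c_3\sqrt n))$ for some $c_3>0$.

(3) If $\alpha(i)=O(i^{-b})$ with $b>0$, then $R_n=O((n^{-1}\log n)^{b/s})$.

**Remark:** These statements contain Theorems 3.1–3.3 of Liang (1995). Theorem 3.1 is unchanged. In the other two, Liang assumes $\sum_x\tau_G(x)f_G(x)^{1/t}<\infty$. This implies (b), because the $t$-th powers of a summable nonnegative sequence are summable. His conclusions follow from ours:

- In Theorem 3.2 his rate is $\exp(-c_2n/\ell(n))$ with $\ell(n)\to\infty$, for instance $\ell(n)=\lfloor\log n\rfloor$.
- In Theorem 3.3(1) he takes $p\le n/2$, and his two terms carry the extra factors $8$ and $n/p$.
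- Theorem 3.3(2) has the same rate as his.
- In Theorem 3.3(3) his rate is $n^{-(\delta-1)/s}$ with $0<\delta-1<b$.

**Example** For the negative binomial family, $\tau_G\le1$, so condition (b) holds for every prior. For the Poisson family, or any other, Jensen's inequality shows that $E\Theta^t<\infty$ suffices.

## 4. Proof

Let $Z$ consist of the integers $0\le z\le b^*$, together with $a^*$ if it is finite. By (c), $Z$ is finite. Fix a positive integer $K$ larger than all its elements, and put

$$\Delta_n=\max_{0\le z\le K}|f_n(z)-f_G(z)|.$$

For $z\in Z$ we have $H(z)\ne0$ and $|H_n(z)-H(z)|\le[1/a(z+1)+\theta_0/a(z)]\Delta_n$. So we can fix $\varepsilon\in(0,1)$, independent of $n$, such that $\Delta_n\le3\varepsilon$ forces $H_n$ to have the sign of $H$ on $Z$. In that case $b^*<a_n\le a^*$, so $d_n^*(x)=d_G(x)$ whenever $\tau_G(x)\ne\theta_0$. By (2.1),

$$R_n\le E[T_n\,I\{\Delta_n>3\varepsilon\}]. \tag{4.1}$$

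It remains to control a sample frequency.

**Lemma 4.1** Let $S$ be a set of integers, $Y_j=I\{X_j\in S\}$ and $\mu=P\{X\in S\}$. Let $0<\varepsilon<1$, and let $n,p$ be positive integers. For an $\alpha$-mixing process,

$$P\Big\{\frac1n\sum_{j=1}^nY_j>\mu+2\varepsilon\Big\}\le\exp\Big(-\frac{\varepsilon^2n}{4p}\Big)+\frac{\alpha(p)}{\varepsilon}.$$

For a $\varphi$-mixing process with $\varphi(p)\le\varepsilon$, the bound holds without its last term.

*Proof:* Let $\mathcal F_j=\sigma(X_1,\ldots,X_j)$, taken to be trivial for $j\le0$. Write

$$Y_j-\mu=D_j+B_j,\qquad D_j=Y_j-E[Y_j|\mathcal F_{j-p}],\qquad B_j=E[Y_j|\mathcal F_{j-p}]-\mu.$$

The event in question requires $\sum_{j\le n}D_j>n\varepsilon$ or $\sum_{j\le n}B_j>n\varepsilon$.

*The first sum.* Note that $|D_j|\le1$, that $D_j$ is $\mathcal F_j$-measurable, and that $E[D_j|\mathcal F_{j-p}]=0$. Hence each of the positive products

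$$M_i=\prod_{1\le j\le n,\ j\equiv i\ (\mathrm{mod}\ p)}(1+\varepsilon D_j/2),\qquad i=1,\ldots,p,$$

has mean one, since conditioning removes its factors one at a time, starting with the last. By $e^{u-u^2}\le1+u$ for $|u|\le1/2$, and the inequality of arithmetic and geometric means,

$$\exp\Big(\frac{\varepsilon}{2p}\sum_{j=1}^nD_j-\frac{\varepsilon^2n}{4p}\Big)\le(M_1\cdots M_p)^{1/p}\le\frac{M_1+\cdots+M_p}{p}.$$

The right side has mean one, so Markov's inequality gives $P\{\sum D_j>n\varepsilon\}\le\exp(-\varepsilon^2n/(4p))$.

*The second sum.* For $j\le p$ we have $B_j=0$. For $j>p$ and $F\in\mathcal F_{j-p}$,

$$E[B_jI_F]=P(F\cap\{X_j\in S\})-P(F)P\{X_j\in S\}.$$

Under $\alpha$-mixing, take $F=\{B_j>0\}$ to get $EB_j^+\le\alpha(p)$. Markov's inequality then gives $P\{\sum B_j>n\varepsilon\}\le\alpha(p)/\varepsilon$.

Under $\varphi$-mixing with $\varphi(p)\le\varepsilon$, take $F=\{B_j>\varepsilon\}$ to get $E[(B_j-\varepsilon)I_F]\le0$. Thus $B_j\le\varepsilon$ almost surely, and $P\{\sum B_j>n\varepsilon\}=0$. □

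Apply the lemma to the sets $\{0\},\ldots,\{K\}$ and their complements. With $k_1=\varepsilon^2/4$, we obtain in the two cases

$$P\{\Delta_n>2\varepsilon\}\le(2K+2)\exp(-k_1n/p)\qquad\text{if }\varphi(p)\le\varepsilon, \tag{4.2}$$

$$P\{\Delta_n>2\varepsilon\}\le(2K+2)[\exp(-k_1n/p)+\alpha(p)/\varepsilon]. \tag{4.3}$$

**Proof of Theorem 3.1** *($m$-dependent case)*

Dropping the last $m$ of $n>m$ observations changes a sample frequency by at most $m/n$. So for $n>m/\varepsilon$, the event $\{\Delta_n>3\varepsilon\}$ lies in $\{\Delta_{n-m}>2\varepsilon\}$, which is independent of $X_{n+1}$. Since $ET_n\le E\Theta+\theta_0$, (4.1) gives

$$R_n\le(E\Theta+\theta_0)\,P\{\Delta_{n-m}>2\varepsilon\}.$$

Now (4.2) with $p=m+1$ proves the theorem, with $c_1=k_1/(m+1)$. □

**Proof of Theorem 3.2** *($\varphi$-mixing case)*

By (b), $\|T_1\|_t=(ET_1^t)^{1/t}$ is finite. Hölder's inequality in (4.1) gives

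$$R_n\le\|T_1\|_t\,[P\{\Delta_n>2\varepsilon\}]^{1/s},\qquad 1/s+1/t=1. \tag{4.4}$$

Fix one $p$ with $\varphi(p)\le\varepsilon$. Then (4.2) proves the theorem, with $c_2=k_1/(ps)$. □

**Proof of Theorem 3.3** *($\alpha$-mixing case)*

Inequality (4.4) used no mixing assumption. Together with (4.3) it gives (1), with $k_2=1/\varepsilon$ and $k_3=(2K+2)^{1/s}\|T_1\|_t$.

For (2), take $p=\lfloor\sqrt n\rfloor$ in (1). Then $\exp(-k_1n/p)\le\exp(-k_1\sqrt n)$ and $\alpha(p)=O(\rho^{\sqrt n})$.

For (3), take $p=\lfloor k_1n/(b\log n)\rfloor$, which is positive for large $n$. Then $\exp(-k_1n/p)\le n^{-b}$ and $\alpha(p)=O((n^{-1}\log n)^b)$. □

## References

Abélès, B., Clerico, E. and Neu, G. (2024). Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600.

Agarwal, A. and Duchi, J. C. (2013). The generalization ability of online algorithms for dependent data. *IEEE Trans. Inform. Theory* **59**, 573–587.

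Bosq, D. (1993). Bernstein-type large deviations inequalities for partial sums of strong mixing processes. *Statistics* **24**, 59–70.

Bryc, W. and Smolenski, W. (1993). On the convergence of averages of mixing sequences. *J. Theoret. Probab.* **6**, 473–483.

Collomb, G. (1984). Propriétés de convergence presque complète du prédicteur à noyau. *Z. Wahrsch. Verw. Gebiete* **66**, 441–460.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Jiang, W. (2009). On uniform deviations of general empirical risks with unboundedness, dependence, and high dimensionality. *J. Mach. Learn. Res.* **10**, 977–996.

Johns, M. V., Jr. and Van Ryzin, J. (1971). Convergence rates for empirical Bayes two-action problems. I. Discrete case. *Ann. Math. Statist.* **42**, 1521–1539.

Liang, T. (1988). On the convergence rates of empirical Bayes rules for two-action problems: Discrete case. *Ann. Statist.* **16**, 1635–1642.

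Liang, T. (1995). Empirical Bayes test for dependent data: Discrete case. Technical Report #95-25C, Department of Statistics, Purdue University.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* **3**, 829–839.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants.* Springer, Berlin.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157–163.

Schonmann, R. H. (1989). Exponential convergence under mixing. *Probab. Theory Related Fields* **81**, 235–238.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. Roy. Statist. Soc. Ser. B* **86**, 1–27.
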